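# Active Learning of One-Clock Automata with Hidden Timeouts and Rates

Claude

*Autonomous unpublished manuscript*

**Abstract.** Exact learning algorithms for timed automata assume that clocks run at a known rate and that the system never takes a transition unobserved. We remove both assumptions for deterministic systems with one clock. The clock may be reset, paused, reversed or sped up, and it may trigger silent transitions. The learner sees none of this. We prove that such automata can be learned from membership and equivalence queries in time polynomial in their size, their largest rate and the size of the counterexamples, with all timing constants written in binary. We also decide their equivalence in polynomial time. Finally, we show that the dependence on the rates is necessary: under the learning-with-errors assumption, there is no polynomial-time learner when the rates are also written in binary.

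**Keywords:** Active Learning · Timed Automata · Hybrid Automata · Silent Transitions

## 1 Introduction

In Angluin's model of active learning [3], a learner reconstructs an unknown automaton with the help of a teacher. A membership query asks for the response to a word. An equivalence query proposes an automaton, and the teacher either accepts it or supplies a word on which it is wrong. Finite automata can be learned in this way in polynomial time.

Timed automata [1] are harder, because their clocks are hidden. For deterministic one-clock timed automata (DOTAs), An et al. [2] search through the possible resets. Xu, An and Zhan [26] pass this search to a constraint solver, and compare two words by *aligning* their clock values before appending a suffix. Both algorithms are exponential in the worst case. They also need every transition to appear in the timed word. The timed Mealy machines of [26] have an empty action for invisible events, but a timeout is modeled as an input that the learner supplies.

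Real systems hide more than their resets. A session expires without a message, a radio wakes up periodically, a preempted task stops consuming its budget, and a controller reverses a flow at a threshold. These behaviors need silent transitions and clocks whose rate depends on the location. How much of the behavior of a clock can be hidden before efficient learning becomes impossible?

In this paper we answer this question for deterministic automata with one clock, arbitrary integer rates, resets to constants and urgent silent transitions. Timing constants are written in binary throughout.

1. These automata are exactly learnable in time polynomial in their size, their largest rate and the size of the counterexamples (Theorem 1). Large rates are also allowed if they come from a known list.
2. Their equivalence is decidable in polynomial time, with a counterexample in the negative case (Theorem 2). So the teacher is efficient too.
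3. If the rates are unknown and written in binary, polynomial-time learning would break the learning-with-errors assumption (Theorem 3).

A single delay can hide exponentially many silent transitions, so our learner never tries to reconstruct a run. It stores only words that bring the clock infinitesimally close to a constant of the target. It uses alignment as a measurement: moving an input and compensating with a later delay reveals a ratio of two rates. A failed alignment exposes a hidden event, and the failed experiment can be replayed at other times to find early occurrences of a periodic event.

Section 2 defines the model and Section 3 presents the learner. Section 4 treats equivalence, Section 5 gives the lower bound, and Section 6 concludes. The longer proofs are in the appendices.

*Related work.* Besides [2, 26], the closest work is that of Doveri, Ganty and Srivathsan [10], who learn a canonical DOTA. It has a guard for each unit interval, so its size is exponential in the bit length of the constants. There are also algorithms for several clocks [14, 21, 24], all exponential in the worst case. Mealy machines with one timer [22], or a fixed number of timers [9], can be learned in polynomial time, but every timeout must produce an output. Those algorithms find the cause of a timeout by perturbing inputs, an idea that our measurements extend. None of these works allows hidden rates or silent transitions, which are known to add expressive power [6]. Methods for learning hybrid automata, such as [12, 13], observe the continuous variables. Verwer et al. [23] showed that inequivalent DOTAs are distinguished by short words.

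We use the coarse regions for one variable from [15, 16], the counterexample search of Rivest and Schapire [19], and symbolic perturbation in the manner of [11]. The cryptographic ingredients are credited in Section 5.

## 2 Preliminaries

**Definition 1 (One-clock hybrid automata).** A *deterministic one-clock hybrid automaton* (DOHA) $\mathcal A$ has finite sets $\Sigma$ of letters, $O$ of outputs and $Q$ of locations, an initial state $(q_0,x_0)\in Q\times\mathbb Q$, a *rate* function $\rho:Q\to\mathbb Z$, and finitely many transitions of two kinds.

- A *visible transition* $(q,a,\phi,r,o,q')$ reads the letter $a$ and outputs $o$. For each $q$ and $a$, the guards $\phi$ partition $\mathbb R$.
- A *silent transition* $(q,\phi,r,q')$ reads and outputs nothing. For each $q$, the guards $\phi$ are closed and pairwise disjoint.

Guards are intervals with rational or infinite endpoints. The update $r$ either keeps the clock or resets it to a rational constant. We require that no infinite sequence of silent transitions can be taken in zero time.

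A *state* is a pair $(q,x)$ of a location and a clock value. In location $q$ the clock changes at rate $\rho(q)$. A silent transition is taken as soon as its guard holds, before any letter at the same instant. From now on we consider only states in which no silent transition is enabled, and we assume that the initial state is one of them.

A *word* is a finite sequence of letters and non-negative delays, where adjacent delays are added. It is *untimed* if it consists of letters only. We write $z\cdot w$ for the state reached from $z$ by $w$, and we often identify a word with the state it reaches from the initial state. A *test* is a word that ends with a letter, that is, a nonempty timed word in the usual sense. Its output is the output of its last letter. Two automata, or two states, are *equivalent* if they give the same output on all tests.

A membership query returns the output $\mathsf{MQ}(e)$ of a test $e$ with rational delays. Counterexamples are rational tests. The size $\|\mathcal A\|$ and the size of a word count all numbers in binary, and $\rho_{\max}$ is the largest absolute value of a rate. As usual, a learner's time bound must hold at every moment, in terms of the largest counterexample received so far.

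Timed Mealy machines are the DOHAs with all rates $1$, resets to $0$, integer guards and no silent transitions. DOTAs are obtained by letting the output say whether the target location is accepting. A stopwatch has rates $0$ and $1$. A timer with an invisible timeout has rate $-1$ and a silent transition at $0$.

*Example 1.* An automaton has a location *up* of rate $1$ and a location *down* of rate $-2$, and starts in $(\textit{up},0)$. It silently turns down when $x\ge10$ and up when $x\le0$. The letter $a$ switches the location and outputs $-$. The letter $b$ changes nothing and outputs $+$ exactly when $x=4$. Then $\mathsf{MQ}(t\cdot b)=+$ exactly for $t\in\{4,13\}+15\mathbb N$. No timed automaton without silent transitions behaves like this. ◁

Let $C$ consist of $x_0$, the finite guard endpoints and the reset values. Put $n=|Q|$ and $N=n|C|$. The *regions* are the points of $C$ and the maximal intervals of $\mathbb R\setminus C$. A state is *critical* if its clock is in $C$, so there are at most $N$ critical states. An *arrival* of type $(q,c)$ occurs when, after a positive delay, the clock reaches $c\in C$ in a location $q$ of nonzero rate.

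Let $D$ be the product of the denominators of the constants and the absolute values of the nonzero rates. Thus $D\le2^{\|\mathcal A\|}$. We use two immediate facts.

- **(F1)** From all states $(q,x)$ with $q$ fixed and $x$ in one region, an untimed word takes the same transitions. It leads to $(q',x)$ for a fixed $q'$ if no reset occurs, and otherwise to a fixed critical state.
- **(F2)** The state right after an arrival is critical. While waiting from a critical state, arrivals occur only at multiples of $1/D$.

In particular, a delay contains finitely many silent transitions. A state repeats among any $N+1$ arrivals in one delay, so runs can be computed in polynomial time by skipping cycles.

We use $L^*$ for Mealy machines [3, 20] as a subroutine. It learns a machine with $k$ states from at most $k$ conjectures, in time polynomial in $k$, $|\Sigma|$ and the length of the counterexamples. Each conjecture has at most $k$ states and uses only outputs that have been observed.

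## 3 Learning Algorithm

For now, suppose the learner knows a number $s$ that bounds $\|\mathcal A\|$ and the size of the counterexamples. Suppose it also knows a list $\Lambda$ of rationals that contains all quotients of two rates. The list has size polynomial in $s$, and its entries have absolute value at most $2^s$. These assumptions are removed in the proof of Theorem 1. Put $\eta=2^{-2s-1}$, so that $2\eta<1/D$.

### 3.1 Queries with infinitesimal delays

Let $V$ be the set of expressions $r_0+r_1\varepsilon_1+\dots+r_k\varepsilon_k$ with rational coefficients, ordered so that $0<\varepsilon_1\ll\varepsilon_2\ll\dots\ll1$. The sign of an expression is that of its *standard part* $r_0$ if $r_0\ne0$, and otherwise that of its last nonzero coefficient.

The semantics of a DOHA uses only addition, multiplication by rationals and comparison. It therefore applies to words with delays in $V$. By part (a) of the next lemma, a query on such a word costs one ordinary query.

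**Lemma 1 (Finite precision).** Let $u$ be a word and $e$ a test, both using only $\varepsilon_1,\dots,\varepsilon_k$. One can compute an integer $B$, polynomial in $s$, $k$ and their sizes, for which the following hold.

- (a) $\mathsf{MQ}(u\cdot e)$ is unchanged if every $\varepsilon_i$ is replaced by $2^{-B(k+1-i)}$. It is also unchanged if $\varepsilon_k$ alone is replaced by a rational in $(0,2^{-B}]$.
- (b) As a function of positive $t\in\mathbb Q+\mathbb Q\varepsilon_{k+1}$, the output $\mathsf{MQ}(u\cdot t\cdot e)$ is constant on every interval that contains no fraction with denominator at most $2^B$.
- (c) For rational $r$ and infinitesimal $\iota$, the output of a rational test from $(q,r+\iota)$ depends on $\iota$ only through its sign.

**Definition 2 (Anchors and gaps).** An *anchor* is a word $u$ over $V$ after which the standard part of the clock is in $C$. Let $K(u)$ be the set of positive standard parts of the times at which arrivals occur while waiting after $u$. The *gaps* of $u$ are the open intervals into which $K(u)$ cuts $(0,\infty)$.

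By (F2), $K(u)\subseteq\frac1D\mathbb Z$, so $\eta$ lies in the first gap. Appending a letter or an infinitesimal delay to an anchor gives an anchor. So does appending a delay whose standard part is in $K(u)$.

When working with an anchor $u$, we let $\gamma\ll\delta$ be the next two infinitesimals above those in $u$. Times then range over $\mathbb Q+\mathbb Q\gamma+\mathbb Q\delta$. An arrival time differs from its standard part by an amount much smaller than $\gamma$, so no arrival occurs between two times of the same gap. We abbreviate $\mathsf{MQ}(u\cdot t\cdot e)$ by $[t;e]$.

### 3.2 Alignment and measurement of speeds

Fix an anchor $u$ and a gap $J$. For $t\in J$, the state $u\cdot t$ has the form $(q,x+\rho(q)t)$ with $q$ and $x$ fixed, and it stays in one region.

An untimed word $v$ is *live* on $J$ if $\rho(q)\ne0$ and no reset occurs when $v$ is read from these states. If $v$ then leads to the location $q'$, its *speed* is $\rho(q')/\rho(q)\in\Lambda$. In this case the region is open, and the clock moves freely within it. Hence (F1) gives the following.

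**Lemma 2 (Alignment).** If $v$ is not live on $J$, the state $u\cdot t\cdot v$ is the same for all $t\in J$. If $v$ is live with speed $\sigma$, then
$$u\cdot t\cdot v\cdot d=u\cdot(t+\sigma d)\cdot v\qquad\text{whenever } d\ge0\text{ and } t,\ t+\sigma d\in J.$$
As $v$ varies, there are at most $n+N$ functions $t\mapsto u\cdot t\cdot v$ on $J$, of which at most $n$ come from live words.

To measure a speed, the learner needs a test that notices a small displacement of the clock.

**Definition 3 (Marks).** Write $\mathsf{Sens}(t;e)$ if $[t-\gamma;e]$, $[t;e]$ and $[t+\gamma;e]$ are not all equal. For rational $t>0$, an untimed word $v$, $\sigma\in\Lambda$ and a rational test $e$, put
$$\mathsf{Mark}(t,v,\sigma,e)\ \triangleq\ \mathsf{Sens}(t;v\cdot e)\wedge\mathsf{Sens}(t-\sigma\delta;\,v\cdot\delta\cdot e).$$
With $v,\sigma,e$ and a rational $y$ fixed, put
$$\mathsf{Val}(d)\triangleq[y-\sigma d;\,v\cdot d\cdot e],\qquad \mathsf{Edge}(d)\triangleq\mathsf{Mark}(y-\sigma d,v,\sigma,d\cdot e)$$
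for $d\ge0$. We call $y-\sigma d$ the *time* of these evaluations.

**Definition 4 (Rulers).** A *ruler* $\mathfrak r=(w,\alpha,y,e)$ consists of an untimed word $w$, a nonzero $\alpha\in\Lambda$, a rational $y$ and a rational test $e$. It *covers* the times $t$ for which $d_t=(y-t)/\alpha\ge0$. For these times, put
$$\mathsf{Fit}(t,v,\sigma,\mathfrak r)\ \triangleq\ \mathsf{Mark}(t,vw,\alpha,d_t\cdot e)\wedge\mathsf{Mark}(t,v,\sigma,w\cdot d_t\cdot e).$$

**Lemma 3 (Measurement).** Consider evaluations with rational arguments whose times lie in one gap $J$.

- (a) $\mathsf{Sens}(t;v\cdot e)$ implies that $v$ is live on $J$. Moreover, $\mathsf{Mark}(t,v,\sigma,e)$ holds iff $\mathsf{Sens}(t;v\cdot e)$ holds and $v$ has speed $\sigma$.
- (b) If $v$ is live with speed $\sigma$, then $\mathsf{Val}(d)$ does not depend on $d$.
- (c) $\mathsf{Edge}(d)$ does not depend on $d$.
- (d) $\mathsf{Fit}(t,v,\sigma,\mathfrak r)$ does not depend on $t$, and it implies that $v$ is live with speed $\sigma$.

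*Proof.* The first claim of (a) follows from Lemma 2. If $v$ has speed $\alpha$, then for $i\in\{-1,0,1\}$,
$$u\cdot(t-\sigma\delta+i\gamma)\cdot v\cdot\delta=u\cdot(t+(\alpha-\sigma)\delta+i\gamma)\cdot v.$$
For $\alpha=\sigma$, the two conjuncts of $\mathsf{Mark}$ therefore coincide. For $\alpha\ne\sigma$, these three states have the same location and standard part, and their infinitesimal parts have the same sign. The second conjunct then fails by Lemma 1(c).

If $v$ has speed $\sigma$, Lemma 2 shows that the state $u\cdot(y-\sigma d+i\gamma)\cdot v\cdot d$ does not depend on $d$. This gives (b), and together with (a) it gives (c). If $v$ does not have speed $\sigma$, then $\mathsf{Edge}$ is false throughout.

The first conjunct of $\mathsf{Fit}$ is constant by (c). When it holds, (a) shows that the second holds iff $v$ has speed $\sigma$. □

*Example 2.* In Example 1, the empty word $\epsilon$ is an anchor with $K(\epsilon)=\{4,10,13,15\}+15\mathbb N$. The word $a$ has speed $-2$ on the gaps $(0,4)$ and $(4,10)$, and speed $-1/2$ on $(10,13)$. The ruler $\mathfrak r=(\epsilon,-2,-8,b)$ waits for $t/2+4$ and then reads $b$. So $\mathsf{Fit}(t,a,-2,\mathfrak r)$ holds at $t=1$ and fails at $t=11$. Bisection finds the silent transition at time $10$. ◁

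### 3.3 Conflicts and deadlines

**Definition 5 (Conflicts).** Let $0<t_1\le t_2$ be rational. A *conflict* on $[t_1,t_2]$ consists of the answered queries that establish one of the following.

- **(C1)** $[t_1;v]\ne[t_2;v]$ or $\mathsf{Sens}(t_1;v)$, for an untimed test $v$.
- **(C2)** $\mathsf{Sens}(t_1;v\cdot e)$ holds, but $\mathsf{Mark}(t_1,v,\sigma,e)$ fails for all $\sigma\in\Lambda$.
- **(C3)** $\mathsf{Edge}$ or $\mathsf{Fit}$, with fixed parameters, differs in two evaluations with times $t_1$ and $t_2$.
- **(C4)** $\mathsf{Val}$ differs in two evaluations with times $t_1$ and $t_2$, and $\mathsf{Fit}(t_1,v,\sigma,\mathfrak r)$ holds for the same $v,\sigma$ and a ruler covering $[t_1,t_2]$.

By (F1) and Lemma 3, the interval of a conflict meets $K(u)$.

**Lemma 4 (Localization).** From a conflict on $[t_1,t_2]$ one can compute in polynomial time some $T\in K(u)\cap[t_1,t_2]$, together with a conflict on an interval of length less than $\eta$ that contains $T$.

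*Proof.* If the conflict involves only one time, take that point as the interval. Otherwise bisect, keeping different values at the two ends. In case (C4), $\mathsf{Fit}$ may fail at the new left end. We then have a conflict (C3) between the old and new left ends, and we bisect that instead.

The final interval contains an element of $K(u)$. It is the only fraction there with denominator at most $2^s$, and continued fractions find it. □

For each anchor it uses, the learner keeps a *deadline* $\ell\in K(u)\cup\{\infty\}$, initially $\infty$. It treats $(0,\ell)$ as a single gap until a conflict yields some $T<\ell$. Simply setting $\ell=T$ would be too slow, since the teacher could reveal the occurrences of a periodic event one by one, starting exponentially late.

To avoid this, we replay conflicts. Replace each query $[t;e]$ of a conflict by $[t+\theta;e]$. If all answers stay the same, we obtain a conflict of the same kind on $[t_1+\theta,t_2+\theta]$, with each parameter $y$ increased by $\theta$.

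For positive $T'\in\frac1D\mathbb Z$, let $\mathsf{Det}_T(T')$ say that the answers of the short conflict at $T$ stay the same for $\theta=T'-T$. For $T'\le0$, let it be false. Then $\mathsf{Det}_T(T)$ holds. Since $2\eta<1/D$, $\mathsf{Det}_T(T')$ implies $T'\in K(u)$.

**Definition 6 (Deadline update).** Let $T_1>\dots>T_j$ be the times found for $u$ by Lemma 4, where $T_j<\ell$ is new. For each $i<j$, put $p=T_i-T_j$. Find by binary search an integer $k\ge0$ such that $\mathsf{Det}_{T_j}(T_j-kp)$ holds and $\mathsf{Det}_{T_j}(T_j-(k+1)p)$ fails. The new deadline is the least of $T_j$ and these values $T_j-kp$.

**Lemma 5 (Few updates).** The new deadline is in $K(u)$. The deadline of an anchor is updated $O(N(s+\log(1+T_1)))$ times.

The next lemma produces rulers. It applies whenever the state after $v$ turns out to depend on the time at which $v$ was read.

**Lemma 6 (Finding a ruler).** Suppose $[t_1;v\cdot e]\ne[t_2;v\cdot e]$, where $v$ is untimed, $e$ is a rational test and $t_1,t_2\in(0,\ell)$ are rational. Then one can find in polynomial time either a conflict inside $(0,\ell)$, or some $\sigma\in\Lambda$ and a ruler $\mathfrak r$ covering $(0,\ell)$ such that $\mathsf{Fit}(\eta,v,\sigma,\mathfrak r)$ holds.

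### 3.4 Observation table and hypothesis construction

**Definition 7 (Observation table).** An observation table $(S,E,\ell,R)$ consists of:

- a finite set $S$ of anchors, called *rows*, with $\epsilon\in S$;
- a finite set $E$ of rational tests that separates any two rows;
- for each row $u$, a deadline $\ell(u)$ and a finite set $R(u)$ of rulers covering $(0,\ell(u))$.

By Lemma 1(c), $|S|\le3N$. For an anchor $z$, let $\mathrm{cl}(z)$ be the row that agrees with $z$ on $E$, if there is one.

Fix a row $u$. A nonempty untimed word $v$ is *recognized* if $\mathsf{Fit}(\eta,v,\sigma,\mathfrak r)$ holds for some $\sigma\in\Lambda$ and $\mathfrak r\in R(u)$. By Lemma 3, this $\sigma$ is the true speed of $v$ on the first gap. By convention, $\epsilon$ is recognized with speed $1$. The *exit* of $v$ is the anchor
$$\mathrm{ex}(v)=\begin{cases}u\cdot\delta\cdot v&\text{if $v$ is not recognized,}\\ u\cdot(-\sigma\delta)\cdot v\cdot\delta&\text{if $v$ is recognized and }\sigma<0,\\ u\cdot(\ell(u)-\sigma\delta)\cdot v\cdot\delta&\text{if $v$ is recognized, }\sigma>0\text{ and }\ell(u)<\infty.\end{cases}$$
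In the remaining cases there is no exit.

The *label* $\mathrm{lab}_u(v)$ of a nonempty $v$ records the output $[\eta;v]$, whether $v$ is recognized and with what speed, and the row $\mathrm{cl}(\mathrm{ex}(v))$ if there is an exit. The label of $va$ is determined by $a$ and by the functions $t\mapsto u\cdot t\cdot v$ on the first gap and on the gap ending at $\ell(u)$, if this is finite. By Lemma 2, $\mathrm{lab}_u$ is therefore computed by a Mealy machine with at most $(n+N)^2$ states. The learner can evaluate labels, so it can run $L^*$ to obtain a conjecture $M_u$.

The hypothesis $\mathcal H$ has a clock $y$ and a group of locations for each row $u$. The group contains $u$ itself, which stands for the empty word and the initial state of $M_u$. It also contains a location $(u,p,L)$ for each transition of $M_u$ that enters $p$ with a recognized label $L$. Thus every location has a speed, which is its rate, and possibly an exit row. The initial state is $(\epsilon,0)$. The transitions are as follows.

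- In location $u$ with $y\le0$, a letter $a$ outputs $\mathsf{MQ}(u\cdot a)$ and leads to $(\mathrm{cl}(u\cdot a),0)$.
- In all other cases, a letter follows the transition of $M_u$, with target $p$ and label $L$, and gives the output recorded in $L$. If $L$ is recognized, it leads to $(u,p,L)$ and keeps the clock. Otherwise it leads to the exit row of $L$ and resets the clock to $0$.
- A location with an exit row has a silent transition to that row, which resets the clock to $0$. Its guard is $y\le0$ if the speed is negative, and $y\ge\ell(u)$ if it is positive.

No silent transition is enabled in a state $(u,0)$. To make the rates integral, we scale the clock in each group by the least common denominator of its speeds. This is harmless, because moving between groups resets the clock to $0$. The speeds in one group are quotients by a single rate of $\mathcal A$. So the result is a DOHA whose rates are at most $\max(1,\rho_{\max})$ in absolute value. The analysis uses the unscaled clock.

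**Lemma 7 (Counterexample processing).** From a counterexample to $\mathcal H$, the learner either meets an anchor with no row, or obtains one of the following in polynomial time:

- (i) an untimed word of length at most $s$ on which some $M_u$ is wrong;
- (ii) an anchor $z$ and a rational test $e$ that separates $z$ from $\mathrm{cl}(z)$;
- (iii) for some row $u$, a ruler covering $(0,\ell(u))$ that makes a previously unrecognized word recognized;
- (iv) for some row $u$, a conflict inside $(0,\ell(u))$.

### 3.5 Main algorithm and correctness

Algorithm 1 works in rounds, during which the table is fixed. A new row starts with deadline $\infty$ and no rulers. Whenever $\mathrm{cl}(z)$ is needed but does not exist, $z$ is added to $S$ and a new round starts.

```
Algorithm 1: Learning a DOHA
 1  S ← {ε};  E ← ∅
 2  loop                                            // one round
 3      start a fresh copy of L* for lab_u, for each u in S
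 4      repeat
 5          obtain the conjectures M_u and build H
 6          if the teacher accepts H then return H
 7          process the counterexample by Lemma 7
 8          in case (i), pass the word to its copy of L*
 9      until case (ii), (iii) or (iv) occurs
10      case (ii):  add z to S and e to E
11      case (iii): add the ruler to R(u)
12      case (iv):  update ℓ(u) by Lemma 4 and Definition 6
```

*Analysis of the algorithm.* Every round but the last adds a row, adds a ruler or lowers a deadline. There are at most $3N$ rows, each with at most $n$ rulers and $O(Ns)$ deadline updates. So there are $O(N^2s)$ rounds.

**Theorem 1 (Correctness and complexity).** There is an algorithm that, given $\Sigma$ and a teacher for a DOHA $\mathcal A$, returns an equivalent DOHA. It runs in time polynomial in $\|\mathcal A\|$, $\rho_{\max}$ and the size of the largest counterexample, and all its hypotheses are DOHAs. If it is given a list of integers containing the rates of $\mathcal A$, then $\rho_{\max}$ can be replaced by the binary size of that list.

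In particular, deterministic automata with one clock, one stopwatch or one timer are learnable in polynomial time, even with invisible timeouts and binary constants. The learned automaton need not be minimal, and it may use silent transitions when the target has none.

## 4 Answering Equivalence Queries

The usual equivalence check explores the product of two automata. Here the product has two variables with different rates, and the region construction does not apply to it. We use partition refinement on the disjoint union instead. Besides a color, each state carries a number: the time until its behavior, as distinguished so far, stops varying affinely with time. The refinement stabilizes within $4N$ steps.

**Theorem 2 (Equivalence).** Equivalence of two DOHAs is decidable in polynomial time, even with rates in binary. If they are inequivalent, a rational counterexample can be computed in polynomial time.

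So for a known target, the whole dialogue between learner and teacher takes polynomial time. For a black-box target, equivalence queries can be replaced by random testing as in [3]. This gives PAC learning with membership queries.

## 5 Hardness for Rates in Binary

Algorithm 1 measures a speed by trying every entry of $\Lambda$. One might hope to use bisection instead, but a guard $x=c$ gives the same answer on both sides of $c$. We show that this obstacle is real, under the learning-with-errors assumption of Regev [18].

**Assumption (LWE).** For a security parameter $\lambda$, there are a modulus $P$ and a noise distribution $\chi$ with the following properties.

- $P=2^p$ is superpolynomial in $\lambda$, and $p$ is polynomially bounded.
- $\chi$ is supported on the integers in $[-\beta,\beta]$, with $\beta$ polynomially bounded. Its probabilities are multiples of $2^{-\lambda}$ and are at most $1/2$.
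- For a uniform secret $r\in\mathbb Z_P^\lambda$, polynomially many samples $(a,\langle a,r\rangle+\xi)$, with $a$ uniform and $\xi\sim\chi$, are indistinguishable from uniform by polynomial-size circuits.

A standard candidate is $p=\lceil\log^2\lambda\rceil$ with a truncated discrete Gaussian of width $\lambda$.

**Theorem 3 (Hardness).** Under LWE, DOHAs cannot be learned from membership and equivalence queries in time polynomial in $\|\mathcal A\|$ and the size of the largest counterexample. This holds even for targets with non-negative rates, and even if hypotheses may be arbitrary programs that can be evaluated in polynomial time.

The hard targets have size polynomial in $\lambda$ and rates below $2P$. So any superpolynomial bound on the rates gives hardness, provided LWE holds for a modulus of that size.

In the proof, the clock computes an authentication tag in the style of Wegman and Carter [25], and the last delay of a word must match it. Using authentication to make membership queries useless is due to Angluin and Kharitonov [4]. Our difficulty is that the tag must be checked by a finite control and one clock, while the learner may alter every letter and every delay. We use pseudorandom rounding [5], LWE with binary coefficients [8], repetition of the input [17], and a partitioning argument as in [7].

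## 6 Conclusion

For deterministic systems with one clock, hidden resets, timeouts, pauses and changes of speed do not prevent polynomial-time learning. Large unknown rates do, under LWE, although equivalence remains easy.

We have not implemented the algorithm or optimized its bounds. We leave open whether binary rates become learnable when equality tests on the clock are excluded, and how much imprecision in the delays a learner can tolerate.

## References

1. Alur, R., Dill, D.L.: A theory of timed automata. Theor. Comput. Sci. 126(2) (1994)
2. An, J., Chen, M., Zhan, B., Zhan, N., Zhang, M.: Learning one-clock timed automata. TACAS (2020)
3. Angluin, D.: Learning regular sets from queries and counterexamples. Inf. Comput. 75(2) (1987)
4. Angluin, D., Kharitonov, M.: When won't membership queries help? J. Comput. Syst. Sci. 50(2) (1995)
5. Banerjee, A., Peikert, C., Rosen, A.: Pseudorandom functions and lattices. EUROCRYPT (2012)
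6. Bérard, B., Petit, A., Diekert, V., Gastin, P.: Characterization of the expressive power of silent transitions in timed automata. Fundam. Inform. 36 (1998)
7. Boneh, D., Boyen, X.: Secure identity based encryption without random oracles. CRYPTO (2004)
8. Boneh, D., Lewi, K., Montgomery, H., Raghunathan, A.: Key homomorphic PRFs and their applications. CRYPTO (2013)
9. Bruyère, V., Garhewal, B., Pérez, G.A., Staquet, G., Vaandrager, F.W.: Active learning of Mealy machines with timers. arXiv:2403.02019 (2024)
10. Doveri, K., Ganty, P., Srivathsan, B.: A Myhill-Nerode characterization and active learning for one-clock timed automata. arXiv:2601.15104 (2026)
11. Edelsbrunner, H., Mücke, E.P.: Simulation of simplicity. ACM Trans. Graph. 9(1) (1990)
12. García Soto, M., Henzinger, T.A., Schilling, C., Zeleznik, L.: Membership-based synthesis of linear hybrid automata. CAV (2019)
13. Gurung, A., Waga, M., Suenaga, K.: Learning nonlinear hybrid automata from input–output time-series data. ATVA (2023)
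14. Henry, L., Jéron, T., Markey, N.: Active learning of timed automata with unobservable resets. FORMATS (2020)
15. Krishna, S.N., Mathur, U., Trivedi, A.: Weak singular hybrid automata. FORMATS (2014)
16. Laroussinie, F., Markey, N., Schnoebelen, P.: Model checking timed automata with one or two clocks. CONCUR (2004)
17. Pitt, L., Warmuth, M.K.: Prediction-preserving reducibility. J. Comput. Syst. Sci. 41(3) (1990)
18. Regev, O.: On lattices, learning with errors, random linear codes, and cryptography. J. ACM 56(6) (2009)
19. Rivest, R.L., Schapire, R.E.: Inference of finite automata using homing sequences. Inf. Comput. 103(2) (1993)
20. Shahbaz, M., Groz, R.: Inferring Mealy machines. FM (2009)
21. Teng, Y., Zhang, M., An, J.: Learning deterministic multi-clock timed automata. HSCC (2024)
22. Vaandrager, F., Ebrahimi, M., Bloem, R.: Learning Mealy machines with one timer. Inf. Comput. 295 (2023)
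23. Verwer, S., de Weerdt, M., Witteveen, C.: The efficiency of identifying timed automata and the power of clocks. Inf. Comput. 209(3) (2011)
24. Waga, M.: Active learning of deterministic timed automata with Myhill-Nerode style characterization. CAV (2023)
25. Wegman, M.N., Carter, J.L.: New hash functions and their use in authentication and set equality. J. Comput. Syst. Sci. 22(3) (1981)
26. Xu, R., An, J., Zhan, B.: Active learning of one-clock timed automata using constraint solving. ATVA (2022). arXiv:2208.00412

## Appendix A Proofs for Section 3

**Proof of Lemma 1.** Fix the $m$ letters of a test, and regard the delays $d_1,\dots,d_m$ before them as variables. Consider a delay $d$ from a state with clock $x$ and rate $\rho$. If no arrival occurs, the new clock value is $x+\rho d$. Otherwise it is
$$c'+\rho'\Big(d-\frac{c-x}{\rho}-\theta\Big).\tag{1}$$
Here $c$ is the first constant reached, $\theta\in\frac1D\mathbb Z$ is the time between the first and last arrivals, and $c',\rho'$ are the clock value and rate after the last arrival.

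The transitions taken are decided by comparing clock values with constants, and by comparing $d-(c-x)/\rho$ with elements of $\frac1D\mathbb Z$. By induction, the run is determined by the signs of all the forms $b_0+\sum_i b_id_i$ such that every $b_i$ is a multiple of $D^{-(m+2)}$ and $|b_i|\le2^{sm}$ for $i\ge1$. These forms include the delays themselves.

On the delays of $u\cdot e$, such a form has a value $r_0+\sum_i r_i\varepsilon_i$. There is a computable bound $W$ of polynomial bit length, the same for all forms, such that the $r_i$ and $b_i$ have a common denominator at most $W$, and $|r_i|,|b_i|\le W$ for $i\ge1$. Choose $B$ with $2^B>(k+1)W^2$.

Under either substitution in (a), the dominant nonzero term still decides the sign. This proves (a).

Inserting $t$ adds a term $bt$ to the value, where $b$ is one of the $b_i$. If $b=0$, the sign is constant. Otherwise it is constant on each side of $-r_0/b$, a fraction with denominator at most $W^2$. This proves (b).

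For (c), the run takes place in $\mathbb Q+\mathbb Q\iota$. If $\iota'$ has the same sign as $\iota$, then $\iota\mapsto\iota'$ defines an isomorphism of ordered vector spaces that fixes $\mathbb Q$. It maps one run to the other. □

**Proof of Lemma 5.** All candidates are multiples of $1/D$, so the new deadline is in $K(u)$ by the property of $\mathsf{Det}$. The bound is clear if $|K(u)|\le N$.

Otherwise, two of the first $N+1$ elements of $K(u)$, say $\tau$ and $\tau+\pi$, belong to arrivals that lead to the same critical state. Hence $u\cdot(t+\pi)=u\cdot t$ for all times $t>\tau$. At most $N$ elements of $K(u)$ are at most $\tau$, and the others fall into at most $N$ classes modulo $\pi$.

Consider a block of $2N+1$ consecutive times found by Lemma 4, all greater than $\tau$, and let $T$ be the first. Three of them are congruent modulo $\pi$. So two of them, $T_i>T_j$, have a difference $p$ that is a multiple of $\pi$ and is at most $(T-\tau)/2$.

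If $T_j-kp>\tau$, then $T_j-kp\ge\tau+1/D$. All queries of $\mathsf{Det}_{T_j}(T_j-kp)$ then have times above $\tau$, so this predicate holds by periodicity. The binary search for this pair must therefore end with $T_j-(k+1)p\le\tau$. After the block, the deadline satisfies
$$\ell-\tau\le p\le(T-\tau)/2.$$

Thus each block halves the distance to $\tau$. A positive distance is at least $1/D$, so there are at most $1+\log_2(DT_1)$ complete blocks above $\tau$. At most $2N$ further updates occur above $\tau$, and at most $N$ at or below it. □

**Proof of Lemma 6.** Take $B$ from Lemma 1 for $u$ and $v\cdot e$. Bisect until the two differing times are less than $2^{-2B}$ apart. By Lemma 1(b), the closed interval between them contains a fraction $t$ with denominator at most $2^B$. It is unique, so we can compute it. The outputs at the two ends occur among $[t-\gamma;v\cdot e]$, $[t;v\cdot e]$ and $[t+\gamma;v\cdot e]$. Hence $\mathsf{Sens}(t;v\cdot e)$ holds.

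We now maintain a rational $t\in(0,\ell)$, an untimed word $w$ and a rational test $e$ such that $\mathsf{Sens}(t;vw\cdot e)$ holds. Initially $w=\epsilon$. Write $e=d\cdot a\cdot e'$, where $d\ge0$ and $e'$ is a test or is empty.

Look for $\alpha\in\Lambda$ with $\mathsf{Mark}(t,vw,\alpha,e)$. If there is none, we have a conflict (C2). Otherwise put $y=t+\alpha d$.

*Case $y\notin(0,\ell)$.* Either $\alpha>0$ and $y\ge\ell$, or $\alpha<0$ and $y\le0$. So $\mathfrak r=(w,\alpha,y,a\cdot e')$ is a ruler covering $(0,\ell)$, with $d_t=d$. Look for $\sigma\in\Lambda$ with $\mathsf{Mark}(t,v,\sigma,w\cdot e)$. If there is none, we have a conflict (C2). Otherwise $\mathsf{Fit}(t,v,\sigma,\mathfrak r)$ holds. If it also holds at $\eta$, return the ruler. If not, we have a conflict (C3) between $\eta$ and $t$.

*Case $y\in(0,\ell)$.* With the parameters $vw$, $\alpha$, $a\cdot e'$ and $y$, the predicate $\mathsf{Edge}(d)$ holds. If $\mathsf{Edge}(0)$ fails, we have a conflict (C3) between $t$ and $y$. Otherwise $\mathsf{Sens}(y;vwa\cdot e')$ holds. If $e'$ is empty, this is a conflict (C1). If not, continue with $y$, $wa$ and $e'$ in place of $t$, $w$ and $e$.

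Each iteration consumes a letter of $e$ and adds one term $\alpha d$ to $t$, so the procedure takes polynomial time. In total, $t$ moves by at most $2^s$ times the duration of $e$. □

**Proof of Lemma 7.** Describe each state in the run of $\mathcal H$ on the counterexample $\omega$ by a triple $(u,v,y)$. Here $u$ is the row entered by the last reset, initially $\epsilon$, and $v$ consists of the letters read since then. We always have $0\le y<\ell(u)$, and $y>0$ if $v\ne\epsilon$.

For each letter $a$ read from a triple with $y>0$, compare the label that $M_u$ gives to $va$ with $\mathrm{lab}_u(va)$. A mismatch gives (i). Assume from now on that all these labels are correct.

Cut the run into steps. A step is a letter, or a positive delay that runs up to the next silent transition or letter, whichever comes first. A delay step includes the silent transition that ends it. Let there be $k$ steps. For $i<k$, let $(u,v,y)$ be the triple after $i$ steps, let $e_i$ be the rest of $\omega$, and put
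$$m_i=\mathsf{MQ}(u\cdot y\cdot v\cdot e_i).$$
Let $m_k$ be the output of $\mathcal H$ on $\omega$. Then $m_0=\mathsf{MQ}(\omega)\ne m_k$, so binary search finds $i$ with $m_i\ne m_{i+1}$.

The number $k$ may be exponential, but any given step can be computed in polynomial time. Indeed, after the first silent transition of a delay, the run moves deterministically among the states $(u,0)$, and cycles can be skipped.

Let the step found start in $(u,v,y)$, and let $e$ be the rest of $\omega$ after it.

*A letter $a$ with $y=0$.* It cannot be the last letter, since $\mathcal H$ outputs $\mathsf{MQ}(u\cdot a)=m_i$ there. So $e$ separates $u\cdot a$ from $\mathrm{cl}(u\cdot a)$, which gives (ii).

*The last letter $a$, with $y>0$.* Then $[y;va]\ne[\eta;va]$. This is a conflict (C1), which gives (iv).

*Another letter $a$ with $y>0$.* If $va$ were recognized, $m_i$ and $m_{i+1}$ would be the same query. So it is not, and
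$$m_i=[y;va\cdot e],\qquad m_{i+1}=\mathsf{MQ}(\mathrm{cl}(\mathrm{ex}(va))\cdot e).$$
If $[\delta;va\cdot e]\ne m_{i+1}$, we have (ii) with $z=\mathrm{ex}(va)$. Otherwise Lemma 1(a) gives a rational $t\in(0,y)$ with $[t;va\cdot e]=[\delta;va\cdot e]\ne m_i$. Lemma 6 then gives (iii) or (iv).

*A delay $d$.* Let $\sigma$ be the speed of $v$, put $y'=y+\sigma d$, and let $\mathsf{Val}(x)=[y'-\sigma x;\,v\cdot x\cdot e]$. Then $m_i=\mathsf{Val}(d)$.

- If the step has no silent transition, then $m_{i+1}=\mathsf{Val}(0)$. Put $d'=0$.
- If it has one, then $y'\in\{0,\ell(u)\}$ and $\mathsf{Val}(\delta)=\mathsf{MQ}(\mathrm{ex}(v)\cdot e)$. If this differs from $m_{i+1}$, we have (ii). Otherwise Lemma 1(a) gives a rational $d'\in(0,d)$ with $\mathsf{Val}(d')=m_{i+1}$.

It remains to treat $\mathsf{Val}(d)\ne\mathsf{Val}(d')$. For $v=\epsilon$ the function $\mathsf{Val}$ is constant, so $v\ne\epsilon$. Both evaluations therefore have their times in $(0,\ell(u))$. Let $t_1$ be the smaller time.

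As $v$ is recognized, $\mathsf{Fit}(\eta,v,\sigma,\mathfrak r)$ holds for some $\mathfrak r\in R(u)$. If $\mathsf{Fit}$ also holds at $t_1$, we have a conflict (C4). Otherwise we have a conflict (C3) between $\eta$ and $t_1$. Both give (iv). □

**Proof of Theorem 1.** The algorithm returns only a hypothesis accepted by the teacher, so it suffices to bound its running time. First suppose that $s$ and $\Lambda$ are as in Section 3.

*Rows.* In case (ii), the old tests separate $z$ from every row except $\mathrm{cl}(z)$, and $e$ separates it from that row. So rows remain pairwise separated, and there are at most $3N$ of them.

*Rulers.* A ruler still covers $(0,\ell(u))$ after the deadline drops, so recognized words stay recognized. Whether a nonempty $v$ is recognized depends only on the function $t\mapsto u\cdot t\cdot v$ on the first gap. By Lemma 2, case (iii) occurs at most $n$ times for each row.

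*Deadlines.* A counterexample has duration at most $2^s$, so the clock of $\mathcal H$ stays at most $2^{2s}$ on it. By the last sentence in the proof of Lemma 6, all conflicts lie below $2^{2s+2}$. By Lemma 5, each row has $O(Ns)$ updates.

There are thus $O(N^2s)$ rounds. Within a round the functions $\mathrm{lab}_u$ are fixed, so case (i) occurs at most $3N(n+N)^2$ times. This gives $O(N^5s)$ equivalence queries.

*Sizes.* Finite deadlines are multiples of $1/D$ below $2^{2s+2}$, so they have $O(s)$ bits. Hence hypotheses have polynomial size. By (1), so do the clock values and remaining tests in their runs on counterexamples. This bounds the tests in $E$.

A new row extends an old one by an untimed word and at most two delays, which are built from $\delta$, a speed and a deadline. The untimed word is a letter, a prefix of a query of $L^*$, or a sequence of letters from a counterexample. With at most $3N$ such extensions, rows have polynomial size and use $O(N)$ infinitesimals.

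New rulers are computed from a row and a counterexample, without using earlier rulers. So rulers, and then conflicts, have polynomial size too. By Lemma 1(a), all queries are realized by rational tests of polynomial size. The running time is therefore at most $f(s)$ for a fixed polynomial $f$.

*Removing the assumptions.* Run the algorithm for $s=1,2,4,\dots$ with $\Lambda=\{i/j:|i|\le s,\ 1\le j\le s\}$. Abandon an attempt if it exceeds $f(s)$ steps, receives a counterexample larger than $s$, fails to carry out a step, or builds a hypothesis that is not a DOHA. An attempt is abandoned only if $s$ is below $\|\mathcal A\|$, $\rho_{\max}$ or the size of a counterexample already received. This gives the stated bound.

If a list of rates is given, let $\Lambda$ consist of its quotients, and start with $s$ equal to its size. □

## Appendix B Proof of Theorem 2

Let $\mathcal A$ be the disjoint union of the two automata, with both initial clock values included in $C$. In this appendix, clock values and delays are real. A *cell* is the set of states with a given location and region.

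*The refinement.* For $k\ge0$ we define a *color* $\kappa_k(z)$ and a *horizon* $\mu_k(z)\in(0,\infty]$ for every state $z$. The *profile* $\Pi_k(z)$ maps each untimed word $v$ to the pair $(\kappa_k(z\cdot v),\mu_k(z\cdot v))$. The *$k$-curve* of $z$ is the map $t\mapsto\Pi_k(z\cdot t)$ for $t\ge0$. It is *straight* on an interval if, for every $v$, the color is constant there and the horizon is affine in $t$. We count the constant $\infty$ as affine with slope $0$.

Let $\kappa_0(z)$ list the outputs of all letters from $z$, and let $\mu_0(z)=\infty$. Let $\mu_{k+1}(z)$ be the least $t>0$ such that the $k$-curve is straight on no neighborhood of $t$, or $\infty$ if there is no such $t$. The color $\kappa_{k+1}(z)$ has four components:

1. the color $\kappa_k(z)$;
2. the slopes of all horizons in the $k$-curve just after $t=0$;
3. the limit of the $k$-curve as $t\to0^+$ if it differs from $\Pi_k(z)$, and $\bot$ otherwise;
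4. the value of the $k$-curve at $\mu_{k+1}(z)$ if that time is finite, and $\bot$ otherwise.

We show by induction that these are well defined, that $\kappa_k$ is constant on cells, and that $\mu_k(z)$ is the time until the first arrival whose type is in a certain set $A_k$. For $k=0$, take $A_0=\emptyset$.

Assume the claim for $k$. On an open cell, $\mu_k$ is then affine in the clock value. By (F1), each entry of $\Pi_k$ has a constant color and an affine horizon on that cell. So $k$-curves are straight on every open interval without arrivals. Whether a curve is straight around an arrival depends only on the type of the arrival, and this defines $A_{k+1}$.

On an open cell, components 1 and 2 are constant and component 3 is $\bot$. Component 4 is constant too, since all states of the cell go through the same sequence of arrivals. This completes the induction.

Before an arrival with type in $A_k$, the horizon for $v=\epsilon$ tends to $0$, while at the arrival it is positive. Hence $A_k\subseteq A_{k+1}$. There are at most $3N$ cells and $N$ types. So for some $k\le4N$ we have $A_{k+1}=A_k$, and $\kappa_{k+1}$ induces the same partition as $\kappa_k$. Fix such a $k$.

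*Correctness.* We claim that $z$ and $z'$ are equivalent iff $\Pi_k(z)=\Pi_k(z')$.

Letters and delays preserve equivalence, and $\kappa_{j+1}$ and $\mu_{j+1}$ depend only on the $j$-curve. By induction, equivalent states have equal profiles at every level.

Conversely, equality of $\Pi_k$ implies equal outputs on letters and is preserved by letters. It remains to show that it is preserved by delays. If $\Pi_k(z)=\Pi_k(z')$, the choice of $k$ gives $\kappa_{k+1}(z)=\kappa_{k+1}(z')$ and a common horizon $\mu=\mu_{k+1}(z)=\mu_{k+1}(z')$.

The two $k$-curves are straight on $(0,\mu)$, with the same limit at $0$ and the same slopes. So they agree on $[0,\mu)$. If $\mu$ is finite, they also agree at $\mu$, and we repeat the argument from the critical states $z\cdot\mu$ and $z'\cdot\mu$. By (F2), each repetition advances by at least $1/D$. So the curves agree everywhere.

*Complexity.* Store colors as integers attached to cells. The affine function $\mu_j$ on a cell is computed by following at most $N+1$ arrivals. By (F1), a profile is given by a Moore machine with at most $n+N$ states. The same holds for the one-sided limits and slopes of a curve.

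A curve is straight around an arrival iff its two limits equal its value there and its slopes on the two sides agree. Thus $A_{j+1}$, $\kappa_{j+1}$ and the final comparison are obtained from polynomially many equivalence checks of Moore machines.

*Counterexamples.* Suppose $\Pi_{j+1}(z)\ne\Pi_{j+1}(z')$, where both clock values are in $\frac1W\mathbb Z$ and $D$ divides $W$. The Moore machines yield an untimed word $v$ of length at most $(n+N)^2$ such that $z\cdot v$ and $z'\cdot v$ differ in $\kappa_{j+1}$ or $\mu_{j+1}$.

Let $T$ be the smaller of their two horizons, and put $h=1/(3DW)$. Their arrival times are multiples of $3h$, so both $j$-curves are straight on $(0,T)$ and on $(T,T+3h)$. Suppose the curves agreed at all finite times among
$$0,\quad h,\quad 2h,\quad T,\quad T+h,\quad T+2h.$$
They would then agree on $[0,T+3h)$, and so would give the same $\kappa_{j+1}$ and $\mu_{j+1}$. Hence one of these times $t$ satisfies $\Pi_j(z\cdot v\cdot t)\ne\Pi_j(z'\cdot v\cdot t)$.

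This step replaces $W$ by $3DW$ and multiplies a bound on the clock values by $2^{O(\|\mathcal A\|)}$. After $k$ steps from the initial states we reach different profiles $\Pi_0$. An untimed word followed by one letter then gives different outputs. The concatenation is a counterexample, computed in polynomial time. □

## Appendix C Proof of Theorem 3

Put $k=\lambda p$ and $L=k^2$. Congruences are modulo $P$, also for non-integers.

**Two consequences of LWE.** First, for uniform $r\in\mathbb Z_P^k$, the samples
$$(t,\ \langle t,r\rangle+\xi),\qquad t\text{ uniform in }\{0,1\}^k,\quad \xi\sim\chi,\tag{2}$$
are indistinguishable from uniform. To see this, let $t$ be the bits of the vector $a$ in an LWE sample. The inner product in that sample equals $\langle t,r'\rangle$ for a fixed $r'$. Adding $\langle t,r''\rangle$ for a uniform $r''$ makes the secret uniform.

Second, choose uniform $r^{(1)},\dots,r^{(\lambda)}\in\mathbb Z_P^k$. Given $b\in\{0,1\}^k$, form a $\lambda$-bit number from the top bits of the residues $\langle b,r^{(j)}\rangle$. Convert it to a noise value by comparing it with the cumulative probabilities of $\chi$.

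For $b\ne0$ each residue is uniform, so adding noise changes its top bit with probability at most $2\beta/P$. By (2) and a hybrid argument over $j$, the noise values of polynomially many uniform inputs $b$ are indistinguishable from independent samples of $\chi$, even given the inputs.

A finite automaton of polynomial size computes this noise value from the word $b^k$, consisting of $k$ copies of $b$. It uses one copy for each binary column of each inner product. It remembers its position, a column sum of at most $2k$, and a node of the comparison tree, which has $O(\lambda\beta)$ nodes. Let $F(X)\in[-\beta,\beta]\cap\mathbb Z$ be its result on an arbitrary $X\in\{0,1\}^L$.

**The target.** Choose uniformly $x_0\in\{0,\dots,P-1\}$ and vectors $r_{i,0},r_{i,1}\in\{0,\dots,P-1\}^k$ for $i\le L$. Let $r_X$ be the concatenation of the vectors $r_{i,X_i}$. The clock starts at $x_0$ and is silently reset to $0$ whenever it reaches $P$.

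A test is *well formed* if its letters are $X_1\#^k\cdots X_L\#^k\#$ for some $X\in\{0,1\}^L$. On such a test the automaton computes $F(X)$ in its locations and behaves as follows.

- Before each $X_i$, the rate is $0$.
- Before the $j$-th $\#$ of block $i$, the rate is $P+r_{i,X_i}[j]$. Call this delay $t_{i,j}$. A third reset within it leads to a sink.
- Before the final $\#$, the rate is $1$. Call this delay $g$.

The final $\#$ outputs $+$ iff the sink was avoided and the clock equals $F(X)\bmod P$. All other outputs are $-$. This DOHA has size polynomial in $\lambda$.

Describe a well-formed test by $(X,t,g)$, and put
$$\mathrm{val}(X,t,g)=x_0+\langle P\mathbf 1+r_X,\,t\rangle+g.$$
Output $+$ implies that all $t_{i,j}<3$ and that $\mathrm{val}\equiv F(X)$. If all $t_{i,j}\in\{0,1\}$, this congruence is also sufficient.

A *sample* $(X,t,g)$ has $X=b^k$ for uniform $b$, uniform $t\in\{0,1\}^{kL}$, noise $\xi=F(X)$, and
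$$g=(\xi-x_0-\langle r_X,t\rangle)\bmod P.$$
Its *window* consists of the tests $(X,t,(g+i)\bmod P)$ for integers $|i|\le2\beta$, with zero delay before each $X_i$. For large $\lambda$, only $i=0$ gives output $+$.

**A simulated teacher.** Suppose a polynomial-time learner exists. We may assume that it ends with a successful equivalence query. Let $Z$, polynomial in $\lambda$, bound its time on these targets while all counterexamples come from windows. Run it for $Z$ steps with the following teacher.

- A membership query is answered $+$ iff it is well formed and $(X,t,g\bmod P)$ is an earlier sample.
- On an equivalence query, the teacher draws $\lambda$ new samples and evaluates the hypothesis on their windows, expecting $+$ only at $i=0$. It returns a test on which the hypothesis is wrong. If there is none, the experiment stops with a *prediction*.

Call a membership query $(X',t',g')$ a *forgery* if it is answered $-$, all $t'_{i,j}<3$, and one of the following holds.

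- No earlier sample has the word $X'$, and $\mathrm{val}(X',t',g')$ is congruent to an integer in $[-\beta,\beta]$.
- Some earlier sample has the word $X'$, and its noise is congruent to $\mathrm{val}(X',t',g')$.

Every wrongly answered query is a forgery. So a forgery or a prediction occurs with probability $1$.

Someone who chooses $x_0$ and the vectors $r_{i,0},r_{i,1}$ can run this experiment and detect both events, given only random pairs $(b,F(b^k))$. We may therefore replace all noises by independent samples of $\chi$, changing the probability negligibly.

Given the hypothesis and everything about a sample except its noise, at most one noise value makes the hypothesis correct on the window. This is because any two possible values of $g$ lie in each other's windows. So a prediction now has probability at most $Z2^{-\lambda}$.

By Hoeffding's inequality, any two sample words differ in at least $L/3$ positions, except with negligible probability. Choose $f\le Z$ uniformly. For large $\lambda$, with probability at least $1/(2Z)$ the samples are this far apart and the $f$-th membership query $(X',t',g')$ is a forgery.

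**Isolating the forgery.** Independently of the experiment, choose a uniform $Y\in\{0,1\}^L$ and a list $I$ of $h=1+\lceil\log_{6/5}(2\lambda Z)\rceil$ uniform positions. A word *matches* if it agrees with $Y$ on $I$. Let $\mathcal E$ be the event that the $f$-th query is a forgery, $X'$ matches, and one of the following holds:

1. no earlier sample matches;
2. exactly one earlier sample matches, and its word is $X'$.

When the samples are far apart, at most one of them differs from $X'$ in fewer than $L/6$ positions. If its word is not $X'$, the first position of $I$ separates the two with probability at least $1/L$. The other positions separate $X'$ from all remaining samples with probability at least $1-\lambda Z(5/6)^{h-1}\ge1/2$. Finally, $X'$ matches with probability at least $2^{-h}$. Hence
$$\Pr[\mathcal E]\ge\frac{2^{-h}}{4ZL},\tag{3}$$
which is at least an inverse polynomial in $\lambda$.

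**Removing the secrets.** For each $i\in I$ in turn, replace $g$ by an independent uniform residue in all samples with $X_i\ne Y_i$.

Before the step for $i$, the vector $r_{i,1-Y_i}$ affects the run only through the values $\xi-\langle r_{i,1-Y_i},t_i\rangle$ of the samples about to be replaced, where $t_i$ is the $i$-th block of $t$. These are samples of the form (2). Checking $\mathcal E$ needs neither this vector nor the noises of those samples, because $\mathcal E$ requires $X'$ to match. So each step changes $\Pr[\mathcal E]$ negligibly.

In the resulting experiment, only matching samples depend on $x_0$ and the vectors $r_{i,0},r_{i,1}$. Until the first matching sample is drawn, the run is independent of $x_0$. So case 1 of $\mathcal E$ has probability at most $(2\beta+1)/P$.

In the first matching sample $(X,t,g)$, the uniform $x_0$ makes $g$ independent of those vectors. So the run is independent of them until a second matching sample is drawn. In case 2, being a forgery means
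$$\langle P\mathbf 1+r_{X'},\,t'-t\rangle+g'-g\equiv0.$$
Here $t'\ne t$, since otherwise $g'\equiv g$ and the query would have been answered $+$.

Choose a coordinate where $t'-t$ has a value $\Delta\ne0$. Then $|\Delta|<3$. As the corresponding entry of $r_{X'}$ ranges over $\{0,\dots,P-1\}$, the left-hand side takes $P$ distinct values in an interval of length less than $3P$. At most three of them are multiples of $P$. So case 2 has probability at most $3/P$.

Altogether $\Pr[\mathcal E]\le(2\beta+4)/P$ in the last experiment. This is negligible, contradicting (3). □
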